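# Optimal Reserve Prices in Ascending Auctions without Independence: Inference and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

I construct a confidence band for the seller's expected revenue and a confidence interval for the set of optimal reserve prices in ascending auctions with correlated private values. The data are $L$ transaction prices from auctions with $2,\dots,N$ bidders. Coverage holds in finite samples, under unobserved heterogeneity of arbitrary form, and without smoothness or uniqueness conditions.

I then determine how fast such an interval can shrink. Suppose that the heterogeneity happens to have $k$ types, which the procedure does not know, and that revenue has a nondegenerate peak. The optimal reserve price is point identified if and only if $N\ge 2k+1$. In that case the band shrinks at rate $L^{-1/2}$ and the upper endpoint of the interval converges at rate $L^{-1/3}$. The lower endpoint converges at rate $L^{-1/4}$ if $N=2k+1$ and at rate $L^{-2/7}$ if $N\ge 2k+2$. When values are in fact independent, I also obtain the rates for inference that assumes only affiliation ($L^{-1/3}$) or only positive dependence ($L^{-1/4}$). No valid procedure improves on these endpoint rates at any such model.

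## 1 Introduction

The price in an ascending auction reveals the second-highest valuation, but the cost of a reserve price depends on the highest one. Independence of private values (IPV) links the two distributions. When values are correlated, for instance through a characteristic of the object that the econometrician does not see, the link fails and IPV-based reserve prices can be much too high (Quint, 2008; Aradillas-López, Gandhi and Quint, 2013, henceforth AGQ).

Zincenko (2026) develops inference on expected revenue and optimal reserve prices from transaction prices under IPV, and leaves three matters open. First, his validity results hold for a fixed distribution and not uniformly. Second, when the optimal reserve price is unique his limit distribution degenerates. The conservative region that he proves valid has length of order $L^{-1/4}$ at a nondegenerate peak. Third, he asks whether inference is possible, without recovering the value distribution, in AGQ's framework of correlated values.

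This paper addresses the three together, assuming as AGQ do that the number of bidders varies exogenously. I construct an interval that covers all optimal reserve prices in finite samples. The main result, Theorem 2, gives the rate of each endpoint and shows that it cannot be improved. Suppose, for example, that auctions with two, three and four bidders are observed and that values are in fact independent. The shortest possible length of a valid interval is then of order

- $L^{-1/3}$, if the econometrician assumes independence or affiliation;
- $L^{-2/7}$, if she allows arbitrary unobserved heterogeneity;
- $L^{-1/4}$, if she assumes only AGQ's positive dependence condition.

In each case the revenue band shrinks at the parametric rate. The rate $L^{-2/7}$ also holds when there really are $k$ unobserved types of objects, provided that auctions with up to $2k+2$ bidders are observed.

The exponent $2/7$ has a simple source. Consider a hidden share $p$ of auctions in which each bidder has a small probability $\varepsilon$ of reaching a window of width $\delta$ just below the optimal reserve price, and never goes higher. Raising the reserve price across the window loses sales of order $p\varepsilon$, which moves the optimum once $p\varepsilon\gtrsim\delta^2$. A price in the window requires two such bidders, so the trace left in the data is only $p\varepsilon^2$. These auctions go undetected if $p\lesssim L^{-1/2}$ and $p\varepsilon^2\lesssim(\delta/L)^{1/2}$. The three relations give $\delta\asymp L^{-2/7}$. Theorem 2 shows that no other form of heterogeneity does more harm. It also shows that the harm is one-sided: reserve prices that are too high can be rejected at the same rate as under IPV.

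The closest work is AGQ, whose revenue bounds keep a positive width even when values are independent. Theorem 1 below shows that, under conditional independence, the worst-case width is of order $n/N^2$ for an $n$-bidder auction, against $n/N$ for their bounds. That variation in the number of bidders makes independence testable is due to Athey and Haile (2002) and Aradillas-López, Gandhi and Quint (2016). Point identification with unobserved heterogeneity has been obtained from separability (Hernández, Quint and Turansick, 2020; Freyberger and Larsen, 2022), or from finitely many types and several bids per auction (Mbakop, 2017; Luo and Xiao, 2023). Here only the price is observed, and no structure on the heterogeneity is needed for validity. Tang and Wang (2026) and Marla, Xu and Zhou (2026) study worst-case revenue and regret under other limits on the seller's information.

Several tools are borrowed. Nonnegative polynomials with double zeros come from the classical moment problem (Karlin and Studden, 1966). Wu and Yang (2020) use that theory for mixtures, and Davezies, D'Haultfœuille and Laage (2021) use it, together with Chebyshev approximation, for panel logit models. Projecting a neighborhood of the empirical distribution follows Donoho (1988), and the testing argument for lower bounds follows Low (1997). The exponent $1/3$ is the familiar one of Kim and Pollard (1990).

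Section 2 sets out the model and Section 3 the procedure. Section 4 treats expected revenue, Section 5 treats optimal reserve prices, and Section 6 concludes. Proofs are in the Appendix, and those of the auxiliary lemmas follow it.

**Notation.** $\|\cdot\|$ is the sup-norm, taken over $[0,1]$ for polynomials. Positive constants $c$ and $C$ may change from line to line and never depend on $L$. Probabilities of events not known to be measurable are inner probabilities.

## 2 Framework

### 2.1 Auction model and forms of dependence

Fix $N\ge2$. A *model* $\mu$ is an exchangeable distribution of $(V_1,\dots,V_N)$ on $[0,1]^N$. In an auction with $m\le N$ bidders, private values are distributed as $(V_1,\dots,V_m)$. Let $W_m$ be the second highest of them.

The seller values the object at $v_s\in[0,1)$, faces $n\in\{2,\dots,N\}$ bidders, and chooses $r\in[v_s,1]$. The object sells at $\max\{r,W_n\}$ if some value is at least $r$. Put
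$$G_m^\mu(r):=\mathbb P_\mu(W_m<r),\qquad H^\mu(r):=\mathbb P_\mu\Big(\max_{i\le n}V_i<r\Big).$$
Expected revenue is
$$\pi_\mu(r)=1-\int_r^1G_n^\mu(w)\,dw-(r-v_s)H^\mu(r).\tag{1}$$
This function is left-continuous and upper semicontinuous, so its set of maximizers $\mathcal R(\mu)$ is nonempty and compact.

The econometrician maintains that the model belongs to a class $\mathcal M$, which is one of the following.

- $\mathcal M_{\rm ind}$: values are i.i.d.
- $\mathcal M_{\rm aff}$: values are affiliated, i.e., they have a density with $f(x)f(y)\le f(x\vee y)f(x\wedge y)$.
- $\mathcal M_{\rm ci}$: values are i.i.d. given an unobserved variable $\Theta$. Neither $\Theta$ nor the conditional distributions are restricted. I write $S(r):=\mathbb P(V_1\ge r\mid\Theta)$.
- $\mathcal M_{\rm pos}$: for every $r$, the numbers $A_j(r):=\mathbb P(V_1,\dots,V_j\ge r>V_{j+1},\dots,V_N)$ satisfy $A_j^2\le A_{j-1}A_{j+1}$ for $0<j<N$.

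The last is AGQ's condition that a bidder is more likely to be below $r$ when more of his rivals are. The Cauchy–Schwarz inequality gives $\mathcal M_{\rm ind}\subset\mathcal M_{\rm ci}\subset\mathcal M_{\rm pos}$. Affiliated models satisfy
$$\mu(B)\,\mu(B')\le\mu(B\vee B')\,\mu(B\wedge B')\tag{2}$$
for all rectangles, where $B\vee B':=\{x\vee y:x\in B,\,y\in B'\}$ and $B\wedge B'$ is defined likewise (Karlin and Rinott, 1980). Hence $\mathcal M_{\rm aff}\subset\mathcal M_{\rm pos}$.

### 2.2 Data

**Assumption 1.** The true model is $\mu_0\in\mathcal M$. For each $m=2,\dots,N$, the sample contains $L_m$ draws of $W_m$, and all draws are independent. With $L:=\sum_mL_m$, we have $L_m\ge\kappa L$ for a fixed $\kappa>0$.

An index $0$ refers to $\mu_0$. Two models are *observationally equivalent* if they have the same $G_2,\dots,G_N$. The identified set $\mathcal I$ is the union of $\mathcal R(\mu)$ over all $\mu\in\mathcal M$ that are observationally equivalent to $\mu_0$.

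Observed covariates can be treated as part of $\Theta$ if participation is also independent of them. Dividing prices by a function of the covariates fitted on a separate sample preserves conditional independence, however poor the fit. If the rescaled values lie in $[0,1]$, the coverage result below therefore applies to revenue and reserve prices in the rescaled units. The rate results do not account for such a first step.

## 3 Confidence sets: construction and validity

Let $\hat G_m(r)$ be the fraction of $m$-bidder prices below $r$. For an interval $I$, let $\hat G_m(I)$ and $G_m^\mu(I)$ be its empirical and theoretical probabilities. Fix $\alpha\in(0,1)$ and set
$$\alpha':=\frac{\alpha}{7(N-1)},\qquad t_m:=\sqrt{\frac{\log(2/\alpha')}{2L_m}},\qquad\delta_1:=L^{-1/3},\qquad\delta_2:=L^{-2/7}.$$
A model *fits globally* if $\|\hat G_m-G_m^\mu\|\le t_m$ for all $m$. It *fits at $r$* if
$$\big[\hat G_m(I)-G_m^\mu(I)\big]^2\le\frac{G_m^\mu(I)}{\alpha'L_m}\tag{3}$$
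for all $m$ and for each of the intervals $I=[r-\delta_1,r)$, $[r,r+\delta_1)$ and $[r,r+\delta_2)$.

A reserve price $r$ is *accepted* if it is optimal for some $\mu\in\mathcal M$ that fits globally and at $r$. Define

- $\mathrm{CI}$ as the smallest closed interval containing all accepted reserve prices;
- $\mathrm{CB}(r)$ as the smallest closed interval containing $\pi_\mu(r)$ for all $\mu\in\mathcal M$ that fit globally.

An empty set is a rejection of $\mathcal M$.

**Proposition 1.** *Suppose Assumption 1 holds.*

1. *For every sample size, $\mathbb P\{\mathcal I\subseteq\mathrm{CI}\text{ and }\pi_0(r)\in\mathrm{CB}(r)\text{ for all }r\}\ge1-\alpha$.*
2. *If $\mathcal M$ is $\mathcal M_{\rm ci}$ or $\mathcal M_{\rm pos}$, then $\mathrm{CI}$ lies in any given neighborhood of $[\inf\mathcal I,\sup\mathcal I]$ with probability approaching one.*

Since $\mathcal R(\mu_0)\subseteq\mathcal I$, all optimal reserve prices are covered, whether there is one or many. The second part says that the interval is asymptotically sharp even under partial identification.

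For $\mathcal M_{\rm ci}$, acceptance of $r$ is a linear feasibility problem in one function of two variables. The $G_m^\mu$ and $\pi_\mu$ are affine in $K(u,r):=\mathbb P(S(r)>u)$, which is nonincreasing in both arguments. Conversely, such a $K$ is generated by $S(r)=\sup\{u:K(u,r)>\Theta\}$ with $\Theta$ uniform. Condition (3) confines $G_m^\mu(I)$ to an interval.

## 4 Inference on the expected revenue

Let $\hat e:=\max_m(\|\hat G_m-G_m^0\|+t_m)$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\mathbb E\hat e^2\le C/L$ uniformly over all models.

**Theorem 1.** *Suppose Assumption 1 holds with $\mathcal M=\mathcal M_{\rm ci}$, and let $r\in[v_s,1]$.*

1. *The length of $\mathrm{CB}(r)$ is at most $n(r-v_s)/N^2+C\hat e$, where $C$ depends only on $N$. There are two observationally equivalent models whose revenues differ by exactly $n(r-v_s)/N^2$ at every $r$.*
2. *Let $k\ge1$, $N\ge2k+1$ and $\underline s>0$. For any $s_1,\dots,s_k\in[\underline s,1]$, the length of $\mathrm{CB}(r)$ is at most*
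$$2n(r-v_s)\,\mathbb E_0\prod_{j=1}^k\Big(1-\frac{S(r)}{s_j}\Big)^2+C\hat e,$$
*where $C$ depends only on $N$ and $\underline s$. For $k=1$ and $\mu_0\in\mathcal M_{\rm ci}$, the same bound holds with $\mathcal M=\mathcal M_{\rm pos}$.*

At independent values, AGQ's bounds have width $n(r-v_s)S(r)[1-S(r)]^{N-1}$. The maximum over $S(r)$ exceeds $n(r-v_s)/(3N)$. For $N=11$ it is about four times the worst case in part 1.

If $\Theta$ takes $k$ values, the first term in part 2 can be made zero. The band then has length $O_p(L^{-1/2})$ wherever every type has $S(r)\ge\underline s$. No separation between the types is required, although the components of a mixture generally cannot be estimated at that rate without it (Heinrich and Kahn, 2018). This is a precise form of Zincenko's suggestion that revenue may be easier to learn than the primitives.

## 5 Optimal reserve prices: exact rates

The next assumption describes the models at which I evaluate the interval. The procedure does not use it.

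**Assumption 2.** The model $\mu_0$ is a mixture, with weights $\omega_j>0$, of $k\ge1$ i.i.d. models with c.d.f.s $F_j=1-S_j$.

1. The function $\pi_0$ has a unique maximizer $r_0$, and $r_0\in(v_s,1)$.
2. Each $F_j$ has a density $f_j$ that is continuous on $[0,1]$, positive on $(0,1)$, and continuously differentiable near $r_0$.
3. $\pi_0''(r_0)<0$, and the numbers $F_j(r_0)$ are distinct.

Define exponents $a$ and $b$ as follows.

| Row | Maintained class | True types | Largest auction | $a$ (lower endpoint) | $b$ (upper endpoint) |
|---|---|---|---|---|---|
| 1 | $\mathcal M_{\rm ind}$ or $\mathcal M_{\rm aff}$ | $k=1$ | $N\ge3$ | $1/3$ | $1/3$ |
| 2 | $\mathcal M_{\rm ci}$ | any $k$ | $N\ge2k+2$ | $2/7$ | $1/3$ |
| 3 | $\mathcal M_{\rm ci}$ | any $k$ | $N=2k+1$ | $1/4$ | $1/3$ |
| 4 | $\mathcal M_{\rm pos}$ | $k=1$ | $N\ge3$ | $1/4$ | $1/4$ |
| 5 | $\mathcal M_{\rm ci}$ | any $k$ | $N\le2k$ | $0$ | $0$ |

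**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\eta>0$. In each row of the table:*

1. *There is $C<\infty$ such that*
$$\liminf_{L\to\infty}\ \mathbb P_0\big\{\mathrm{CI}\subseteq[r_0-CL^{-a},\ r_0+CL^{-b}]\big\}\ge1-\eta.$$
2. *There is $c>0$ with the following property. Let $\mathrm{CR}$ be any confidence region such that $\mathbb P_\mu(r\in\mathrm{CR})\ge1-\alpha$ for all $\mu\in\mathcal M$ and $r\in\mathcal R(\mu)$. Then, for all large $L$,*
$$\mathbb P_0\{\inf\mathrm{CR}\le r_0-cL^{-a}\}\ge1-\alpha-\eta,\qquad\mathbb P_0\{\sup\mathrm{CR}\ge r_0+cL^{-b}\}\ge1-\alpha-\eta.$$

*Moreover, $\mathcal I=\{r_0\}$ in rows 1–4, while in row 5 the set $\mathcal I$ has points on both sides of $r_0$.*

The lower bounds hold at every model satisfying Assumption 2. They apply to a procedure designed for that particular model, and to one that covers each optimal reserve price only separately. Thus not knowing $k$, covering the whole set, and requiring finite-sample validity cost nothing in rate.

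The theorem also measures the value of variation in competition. Take $k=1$ and allow arbitrary heterogeneity. Two-bidder auctions alone do not identify $r_0$. Two- and three-bidder auctions, as in Zincenko's timber application, give length $L^{-1/4}$. Four-bidder auctions improve this to $L^{-2/7}$, and no further fixed number of auction sizes improves it again.

The slow lower endpoint in rows 2 and 3 arises because hidden types may have concentrated values. If all conditional densities obey a known bound, imposing it restores $a=1/3$. This is shown at the end of the proof of Lemma A.3.

## 6 Concluding remarks

With exogenous variation in the number of bidders, independence need not be assumed in order to learn the optimal reserve price from transaction prices. When the heterogeneity has few types relative to the number of auction sizes, revenue is still learned at the parametric rate. The loss in rate falls entirely on the lower confidence limit for the reserve price.

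The results concern rates. I have not optimized the critical values or studied the procedure by simulation. Exogenous participation is used throughout, and the rate at which the interval approaches the identified set under continuous heterogeneity remains open.

## Appendix: Proofs

For a model $\mu$, let $M_j^\mu(r):=\mathbb P_\mu(V_1,\dots,V_j\ge r)$, with $M_0^\mu=1$. For a polynomial $Q(u)=\sum_{j\le N}q_ju^j$, define
$$\langle Q\rangle_r^\mu:=\sum_jq_jM_j^\mu(r).$$
If $\mu\in\mathcal M_{\rm ci}$, this is $\mathbb E_\mu Q(S(r))$. For every model, inclusion–exclusion gives
$$H^\mu(r)=\langle(1-u)^n\rangle_r^\mu,\qquad G_m^\mu(r)=\langle\rho_m\rangle_r^\mu,\qquad\rho_m(u):=(1-u)^m+mu(1-u)^{m-1}.$$

To compare $\mu$ with $\mu_0$, write
$$D:=\pi_\mu-\pi_0,\qquad\Delta:=M_1^\mu-M_1^0,\qquad e:=\max_m\|G_m^\mu-G_m^0\|.$$
A model that fits globally has $e\le\hat e$. For an interval $I=[v,w)$ of length $\delta$, write
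$$z:=\max_m|G_m^\mu(I)-G_m^0(I)|,\qquad\Phi_\mu(q):=\langle Q\rangle_v^\mu-\langle Q\rangle_w^\mu\quad\text{where }Q'=q.$$
If $\mu\in\mathcal M_{\rm ci}$, then $\Phi_\mu(q)=\mathbb E_\mu\int_{S(w)}^{S(v)}q(u)\,du$.

I use the DKW inequality in the form $\mathbb P(\|\hat G_m-G_m^0\|>t)\le2\exp(-2L_mt^2)$ (Massart, 1990).

### A.1 Auxiliary lemmas

The first lemma says that prices reveal every $M_j$ except $M_1$.

**Lemma A.1.** *For any two models, and polynomials with $\deg Q\le N$ and $\deg q\le N-1$,*

1. *$\langle Q\rangle_r^\mu-\langle Q\rangle_r^0=Q'(0)\Delta(r)+O(\|Q\|e)$;*
2. *$\Phi_\mu(q)-\Phi_0(q)=q(0)[\Delta(v)-\Delta(w)]+O(\|q\|z)$;*
3. *$D(r)=n(r-v_s)\Delta(r)+O(e)$.*

*The implied constants depend only on $N$.*

The second lemma controls the level of the missing moment.

**Lemma A.2.** *Let $\mu_0\in\mathcal M_{\rm ci}$, $N\ge2k+1$, and $P(u)=\prod_{j=1}^k(1-u/s_j)$ with $s_j\in[\underline s,1]$. Suppose that $\mu\in\mathcal M_{\rm ci}$, or that $k=1$ and $\mu\in\mathcal M_{\rm pos}$. Then, with $C$ depending only on $N$ and $\underline s$,*
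$$|\Delta(r)|\le\langle P^2\rangle_r^0+Ce,\qquad\langle P^2\rangle_r^\mu\le C\big(\langle P^2\rangle_r^0+e\big).$$

The third lemma controls revenue increments, and is the source of the asymmetry between the two endpoints.

**Lemma A.3.** *Let Assumption 2 hold and $N\ge2k+1$. There are a neighborhood $\mathcal U$ of $r_0$ and constants $C,\delta_0>0$, not depending on $\mu$, such that the following hold whenever $[v,w]\subset\mathcal U$ and $e\le\delta=w-v\le\delta_0$.*

1. *If $\mu\in\mathcal M_{\rm ci}$, then $D(v)-D(w)\ge-C(z+\delta^2)$.*
2. *If $\mu\in\mathcal M_{\rm ci}$ and $N\ge2k+2$, then $D(v)-D(w)\le C(\delta^{1/4}e+\delta^{-1/4}z+\delta^2)$.*
3. *If $k=1$ and $\mu\in\mathcal M_{\rm ind}\cup\mathcal M_{\rm aff}$, then $|D(v)-D(w)|\le C(z+\delta^2)$.*

### A.2 Proofs of the main results

#### Proof of Proposition 1

**1.** Fix $r,r'\in\mathcal I$. By the DKW and Chebyshev inequalities, $\mu_0$ fits globally, at $r$ and at $r'$ with probability at least $1-7(N-1)\alpha'=1-\alpha$. Every observationally equivalent model then fits as well. On this event the band covers $\pi_0$, and $[r,r']\subseteq\mathrm{CI}$. Let $r\downarrow\inf\mathcal I$ and $r'\uparrow\sup\mathcal I$. The coverage events decrease and $\mathrm{CI}$ is closed, so the claim follows.

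**2.** Both classes are weakly compact. The class $\mathcal M_{\rm ci}$ is the continuous image of the compact set of mixing distributions. The inequalities defining $\mathcal M_{\rm pos}$ pass to a weak limit at each $r$ that is not an atom of $V_1$, and then at all $r$ by left-continuity.

Since $\hat e\to0$ in probability, it suffices to show the following: if $\mu_i\to\mu$ weakly, the distances $e$ of $\mu_i$ from $\mu_0$ tend to zero, and $r_i\in\mathcal R(\mu_i)$ converges to $r$, then $r\in\mathcal I$.

The limit $\mu$ is observationally equivalent to $\mu_0$. The portmanteau theorem gives $H^\mu(r)\le\liminf H^{\mu_i}(r_i)$, so $\limsup\pi_{\mu_i}(r_i)\le\pi_\mu(r)$. If $v=v_s$ or $v$ is a continuity point of $H^\mu$, then $\pi_\mu(v)=\lim\pi_{\mu_i}(v)\le\pi_\mu(r)$. Left-continuity extends this to every $v$, so $r\in\mathcal R(\mu)$. ∎

#### Proof of Theorem 1

**1.** Let $Q(u)=T_N(1-2u)$, where $T_N$ is the Chebyshev polynomial. Then $\|Q\|=1$ and $Q'(0)=-2N^2$. Apply Lemma A.1.1 to two models in $\mathcal M_{\rm ci}$ that fit globally. Its left side is at most $2$ in absolute value, so $|\Delta(r)|\le N^{-2}+C\hat e$. Lemma A.1.3 gives the bound.

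For exactness, let $\ell_0,\dots,\ell_N$ be the Lagrange polynomials for the nodes $u_i=[1-\cos(i\pi/N)]/2$. The product formula shows that $\ell_i'(0)$ has sign $(-1)^{i+1}$. We have $Q'(0)=\sum_i\ell_i'(0)Q(u_i)$ whenever $\deg Q\le N$. Taking $Q=1$ and $Q=T_N(1-2u)$ gives $\sum_i\ell_i'(0)=0$ and $\sum_i|\ell_i'(0)|=2N^2$.

The positive and negative parts of the weights $\ell_i'(0)/N^2$ are therefore probability measures $\nu_\pm$ on the nodes, and
$$\int Q\,d(\nu_+-\nu_-)=Q'(0)/N^2.$$
Draw $\Theta$ from $\nu_+$ or $\nu_-$, and let each value be $1$ with probability $\Theta$ and $0$ otherwise. Since $\rho_m'(0)=0$, the two models are observationally equivalent. By (1), their revenues differ by $n(r-v_s)/N^2$.

**2.** Combine Lemmas A.1.3 and A.2. ∎

#### Proof of Theorem 2

Assumption 2 gives
$$c(r-r_0)^2\le\pi_0(r_0)-\pi_0(r)\le C(r-r_0)^2\quad\text{on }[v_s,1].\tag{A.1}$$
The true price densities $g_m=m(m-1)\sum_j\omega_jF_j^{m-2}S_jf_j$ are bounded, and they are bounded away from zero near $r_0$.

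**1.** Row 5 is trivial, so consider rows 1–4.

*Step 1: localization.* In row 1, temporarily enlarge the class to $\mathcal M_{\rm pos}$, which can only enlarge $\mathcal I$ and $\mathrm{CI}$. Apply Lemma A.2 with $s_j=S_j(r)$, so that $\langle P^2\rangle_r^0=0$. If $e=0$, Lemma A.1.3 gives $D=0$ on $[v_s,1)$, and also at $1$ by left-continuity. Hence $\mathcal I=\{r_0\}$. By Proposition 1.2, all accepted prices lie in any fixed neighborhood of $r_0$ with probability approaching one.

On a small such neighborhood, the same lemmas give $|D|\le Ce$. If $r$ is accepted through $\mu$, then
$$c(r-r_0)^2\le\pi_0(r_0)-\pi_0(r)\le D(r)-D(r_0)\le C\hat e.$$
This proves every entry equal to $1/4$.

*Step 2: local sampling error.* For $\delta\in\{\delta_1,\delta_2\}$ and $i\in\mathbb Z$, let $Z_i$ be the supremum of $|\hat G_m(I)-G_m^0(I)|$ over $m$ and over intervals $I\subseteq[r_0+i\delta,\,r_0+(i+2)\delta]$. This cell has probability at most $C\delta$. Applying the DKW inequality conditionally on the number of prices in the cell, and adding the binomial variance of that number, gives $\mathbb EZ_i^2\le C\delta/L$.

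Fix $T\ge1$. Since $\sum_i(1+|i|)^{-4/3}<\infty$, with probability at least $1-C/T^2$ we have
$$\hat e\le TL^{-1/2}\quad\text{and}\quad Z_i\le T(1+|i|)^{2/3}\sqrt{\delta/L}\ \ \text{for all $i$ and both $\delta$.}$$
Work on this event, with $L$ large enough that $\hat e\le\delta_1$.

Let $r$ be accepted through $\mu$, and suppose that $x:=|r-r_0|/\delta\ge2$. Let $I=[v,w)$ be the interval of length $\delta$ that extends from $r$ toward $r_0$. In each use below it is one of the intervals in (3). That inequality implies
$$|G_m^\mu(I)-\hat G_m(I)|\le C\Big(\sqrt{\hat G_m(I)/L}+1/L\Big).$$
Moreover, $I$ lies in a cell with $|i|\le x+2$, so $\hat G_m(I)\le C\delta+Z_i$. Therefore
$$z\le CTx^{2/3}\sqrt{\delta/L}.\tag{A.2}$$
Because $\pi_0''<0$ near $r_0$, the value of $\pi_0$ at the other end of $I$ exceeds $\pi_0(r)$ by at least $cx\delta^2$. As $r$ is optimal for $\mu$,
$$D(v)-D(w)\le-cx\delta^2\ \text{ if }r>r_0,\qquad D(v)-D(w)\ge cx\delta^2\ \text{ if }r<r_0.\tag{A.3}$$

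*Step 3: the entries equal to $1/3$.* Take $\delta=\delta_1$, so that $\sqrt{\delta/L}=\delta^2$. Use Lemma A.3.1 for $r>r_0$ in rows 2 and 3, and Lemma A.3.3 for both sides in row 1. With (A.2) and (A.3), this gives $cx\delta^2\le CTx^{2/3}\delta^2$. Hence $x\le CT^3$.

*Step 4: the entry $2/7$.* Take $r<r_0$ and $\delta=\delta_2$, so that $\delta^{1/4}L^{-1/2}=\delta^2$. Lemma A.3.2, (A.2) and (A.3) again give $cx\delta^2\le CTx^{2/3}\delta^2$, so $x\le CT^3$. Choosing $T$ large proves part 1.

**2.** Suppose that $\mu\in\mathcal M$ has price densities $g_m^\mu$ with
$$\chi^2:=\max_m\int\frac{(g_m^\mu-g_m)^2}{g_m}\le\frac{\log(1+\eta^2)}{L}.\tag{A.4}$$
The laws of the two samples are then within $\eta$ in total variation. So each $r\in\mathcal R(\mu)$ satisfies $\mathbb P_0(r\in\mathrm{CR})\ge1-\alpha-\eta$. It remains to construct such models whose optimal reserve prices are far enough from $r_0$.

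Throughout, $p:=\theta L^{-1/2}$ for a small constant $\theta>0$. Any bound $\chi^2\le Cp^2$ then implies (A.4).

*(i) The entries equal to $1/3$.* Let $r_1=r_0\pm2\delta$, and add $B\delta^2(1-|r-r_1|/\delta)_+$ to $S_1(r)$, where $B$ is a large constant. For small $\delta$ the result is a survival function with a density, so the new model belongs to the class of the row in question. Price densities change by $O(B\delta)$ on a set of length $2\delta$. Hence $\chi^2\le CB^2\delta^3$, and (A.4) holds with $\delta=cL^{-1/3}$.

By (1) and (A.1), $\pi_\mu(r_1)\ge\pi_0(r_0)-C\delta^2+cB\delta^2$. For $|r-r_1|\ge\delta$, we have $\pi_\mu(r)\le\pi_0(r_0)+CB\delta^3$. Every optimal reserve price is therefore within $\delta$ of $r_1$.

*(ii) The entry $2/7$.* Put $v=r_0-2\delta$, $w=r_0-\delta$ and $\varepsilon=\delta^{1/4}$. Let $\nu$ be the i.i.d. model whose value density is $(1-\varepsilon)f_1/F_1(v)$ on $[0,v]$, $\varepsilon/\delta$ on $(v,w]$, and zero above $w$. Let $\mu=(1-p)\mu_0+p\nu$.

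The price densities of $\nu$ are at most $Cg_m$ on $[0,v]$ and at most $C\varepsilon^2/\delta$ on $(v,w]$. Thus
$$\chi^2\le Cp^2(1+\varepsilon^4/\delta)\le Cp^2.$$
Under $\nu$, revenue equals $v_s$ for $r\ge w$ and is at least $v_s+(v-v_s)\varepsilon$ at $v$. Hence
$$\pi_\mu(v)-\sup_{r\ge w}\pi_\mu(r)\ge cp\,\delta^{1/4}-C\delta^2.$$
This is positive when $\delta$ is a small multiple of $p^{4/7}\asymp L^{-2/7}$. All optimal reserve prices then lie below $r_0-\delta$.

*(iii) The entry $1/4$ in row 3.* Put $s_j=S_j(r_0)$ and $P(u)=\prod_j(1-u/s_j)$. I first claim that there are finitely many intervals $[x_i,y_i]\subseteq[0,1]$ of positive length, probabilities $\lambda_i>0$, and $\gamma>0$ such that the functional
$$\Lambda(q):=\sum_i\lambda_i\int_{x_i}^{y_i}q(u)\,du-\gamma\sum_jq(s_j)$$
vanishes on the space of polynomials with $\deg q\le2k$ and $q(0)=0$.

If not, the functional $q\mapsto\sum_jq(s_j)$ on that space lies outside the convex cone generated by the interval integrals. Separation gives a nonzero $q$ in the space with $q\ge0$ on $[0,1]$ and $\sum_jq(s_j)\le0$. This $q$ has a zero at $0$ and double zeros at the $k$ distinct points $s_j\in(0,1)$, which its degree does not allow. The claim follows. Consequently,
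$$\Lambda(q)=q(0)\Lambda(P^2)\ \text{ whenever }\deg q\le2k,\qquad\Lambda(P^2)>0.$$

Take $v,w$ as in (ii), now with $\delta$ a small multiple of $\sqrt p$. Add new types of total weight $p$. To draw one, choose $i$ with probability $\lambda_i$ and $\tau$ uniformly on $[v,w]$. Its value distribution puts mass $1-y_i$ on $[0,v]$ and mass $x_i$ on $[w,1]$, each in proportion to $f_1$, and mass $y_i-x_i$ at $\tau$.

Give the original type $j$ the weight $(1-p)\omega_j$ and the survival function
$$S_j(r)+\frac{p\gamma\,\psi(r)}{(1-p)\omega_j}.$$
Here $\psi$ rises linearly from $0$ to $1$ on $[v,w]$, returns linearly to $0$ over a short interval of fixed length, and vanishes elsewhere. These are survival functions for large $L$, because $p/\delta\to0$. Call the resulting model $\mu$.

On $(v,w)$ we have $S_j(r)=s_j+O(\delta)$. For $\deg Q\le N=2k+1$, differentiation therefore gives
$$\frac{d}{dr}\big[\langle Q\rangle_r^\mu-\langle Q\rangle_r^0\big]=-\frac p\delta\Lambda(Q')+O(p)=-\frac p\delta Q'(0)\Lambda(P^2)+O(p).\tag{A.5}$$
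Taking $Q=\rho_m$ shows that $|g_m^\mu-g_m|\le Cp\,g_m$ on $(v,w)$. The same bound holds outside this window. There the new types have price densities at most $Cg_m$, and $\psi'$ is bounded and supported near $r_0$. Hence $\chi^2\le Cp^2$.

Taking $Q=(1-u)^n$ in (A.5) and using (1) gives $D(v)-D(w)\ge cp$. Moreover, $D$ is $Cp$-Lipschitz on $[w,1]$. By (A.1), for $r\ge w$,
$$\pi_\mu(r)-\pi_\mu(v)\le C\delta^2-c(r-r_0)^2-cp+Cp(|r-r_0|+\delta)\le C\delta^2+Cp^2-cp<0.$$
All optimal reserve prices lie below $r_0-\delta$, and $\delta\asymp L^{-1/4}$.

*(iv) Row 4.* Write $F=F_1$. Let $\mu'=(1-p)\mu_0+p\nu$, where $\nu$ is i.i.d. with c.d.f. $F^2$. Since $d\nu/d\mu_0\le2^N$, we have $\chi^2\le Cp^2$. With $o=(1-F)/F$ and $\tilde o=(1-F^2)/F^2$, the model $\mu'$ satisfies
$$A_{j-1}A_{j+1}-A_j^2=p(1-p)F^{3N}(o\tilde o)^{j-1}(o-\tilde o)^2\ge cp\quad\text{near }r_0.\tag{A.6}$$

Let $r_1=r_0\pm\delta$. Obtain $\mu$ from $\mu'$ by raising the highest of the $N$ values to $r_1$ whenever it lies in $[r_1-h,r_1)$. This preserves exchangeability and changes no $W_m$.

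For $r\in(r_1-h,r_1]$, put $y(r)=\mathbb P_{\mu'}(r_1-h\le\max_iV_i<r)\le Ch$. The change lowers $A_0(r)$ by $y(r)$ and raises $A_1(r)$ by $y(r)/N$. The other $A_j(r)$, and all $A_j$ at other $r$, are unchanged. By (A.6), $\mu\in\mathcal M_{\rm pos}$ if $h$ is a small multiple of $p$.

Revenue is unchanged outside $(r_1-h,r_1]$. At $r_1$ it rises by $(r_1-v_s)(n/N)\,y(r_1)\ge ch$. Since $\pi_{\mu'}-\pi_0$ is $Cp$-Lipschitz, (A.1) gives $\max\pi_{\mu'}-\pi_{\mu'}(r_1)\le C(\delta^2+p^2)$. If $\delta$ is a small multiple of $\sqrt h\asymp L^{-1/4}$, every optimal reserve price for $\mu$ lies in $(r_1-h,r_1]$.

*(v) Row 5.* For $s$ near $(S_j(r_0))_j$ and $y$ near $0$, consider the equations
$$\sum_j\frac{\omega_j}{2}\Big[(s_j+x_j+\sqrt{\sigma_j})^i+(s_j+x_j-\sqrt{\sigma_j})^i\Big]=\sum_j\omega_js_j^i-y\,\mathbf 1\{i=1\},\qquad i=1,\dots,2k.$$
They are polynomial in the $2k$ unknowns $(x_j,\sigma_j)$. Their linearization in $y$ at zero is
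$$\sum_j\omega_j\big[\dot x_j\,q(s_j)+\tfrac12\dot\sigma_j\,q'(s_j)\big]=-q(0)\quad\text{for all $q$ with }\deg q\le2k-1.$$
This system is nonsingular by Hermite interpolation. The implicit function theorem gives an analytic solution that vanishes at $y=0$. Taking $q(u)=(u-s_j)\prod_{i\ne j}(u-s_i)^2$ shows that $\dot\sigma_j>0$. So $\sigma_j$ equals $y$ times a positive analytic function.

Set $s_j=S_j(r)$ and $y=t^2\psi(r)^2$, where $\psi\ge0$ is smooth and supported near $r_0$. Split type $j$ equally into two types with survival functions $S_j+x_j\pm\sqrt{\sigma_j}$. For small $t>0$ these are $C^1$-close to $S_j$ on the support of $\psi$, so they are valid.

The moments $M_2,\dots,M_{2k}$ are unchanged, so the new model is observationally equivalent to $\mu_0$. By Lemma A.1.3, its revenue is $\pi_0(r)-nt^2(r-v_s)\psi(r)^2$. For small $t$, this function attains its maximum in a neighborhood of $r_0$ on which it is strictly concave. Its slope at $r_0$ can be given either sign by the choice of $\psi$. Hence $\mathcal I$ has points on both sides of $r_0$. ∎

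## Supplementary Material: Proofs of Auxiliary Lemmas

#### Proof of Lemma A.1

We have $\rho_m'(u)=-m(m-1)u(1-u)^{m-2}$. So $1,\rho_2,\dots,\rho_N$ form a basis of the polynomials of degree at most $N$ with zero derivative at $0$. Thus
$$Q(u)=Q'(0)u+c_0+\sum_{m=2}^Nc_m\rho_m(u),\qquad|c_m|\le C\|Q\|,$$
and
$$\langle Q\rangle_r^\mu-\langle Q\rangle_r^0=Q'(0)\Delta(r)+\sum_mc_m[G_m^\mu(r)-G_m^0(r)].$$
This gives part 1. For part 2, take $Q(u)=\int_0^uq$ and subtract the identity at $w$ from the identity at $v$. Part 3 follows from (1) and part 1 with $Q=(1-u)^n$. ∎

#### Proof of Lemma A.2

Both $\langle uP^2\rangle_r^\mu$ and $\langle P^2\rangle_r^\mu$ are nonnegative. This is clear for $\mu\in\mathcal M_{\rm ci}$.

For $\mu\in\mathcal M_{\rm pos}$, dropping a bidder replaces $A_j$ by $A_j+A_{j+1}$. This preserves the defining inequalities, by Cauchy–Schwarz. So the three-bidder probabilities $a_j:=\langle u^j(1-u)^{3-j}\rangle_r^\mu$ satisfy $a_1^2\le a_0a_2$ and $a_2^2\le a_1a_3$. Writing the linear polynomial $P$ as $(1-u)-\lambda u$, we get
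$$\langle(1-u)P^2\rangle_r^\mu=a_0-2\lambda a_1+\lambda^2a_2\ge0,\qquad\langle uP^2\rangle_r^\mu=a_1-2\lambda a_2+\lambda^2a_3\ge0.$$
Their sum is $\langle P^2\rangle_r^\mu$.

Now apply Lemma A.1.1. With $Q=uP^2$, it gives
$$\Delta(r)\ge-\langle uP^2\rangle_r^0-Ce\ge-\langle P^2\rangle_r^0-Ce.$$
With $Q=P^2$, it gives
$$0\le\langle P^2\rangle_r^\mu=\langle P^2\rangle_r^0-2\Big(\sum_j1/s_j\Big)\Delta(r)+O(e).$$
Since $\sum_j1/s_j\ge1$, this yields the upper bound on $\Delta(r)$. Substituting the lower bound on $\Delta(r)$ yields the second claim. ∎

#### Proof of Lemma A.3

Let $P(u)=\prod_j[1-u/S_j(w)]$ and $\xi:=\Phi_\mu(P^2)$. Choose $\mathcal U\subset(v_s,1)$ so that each $S_j$ is bounded away from $0$ and $1$ on it. By Lemma A.2, $|\Delta|\le Ce$ on $\mathcal U$ and $\langle P^2\rangle_w^\mu\le Ce$.

Each $S_j$ is Lipschitz and $P(S_j(w))=0$, so
$$\Phi_0(P^2)=O(\delta^3),\qquad\Phi_0(uP^2)=O(\delta^3),\qquad\Phi_0(uP)=O(\delta^2).$$
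Lemma A.1.2 with $q=P^2$ gives $\Delta(v)-\Delta(w)=\xi+O(z+\delta^3)$.

Let $h=H^\mu-H^0$. Lemma A.1 gives $h(w)=O(e)$ and $h(v)-h(w)=-n[\Delta(v)-\Delta(w)]+O(z)$. By (1) and $e\le\delta$,
$$D(v)-D(w)=-(v-v_s)[h(v)-h(w)]+O(\delta e)=n(v-v_s)\,\xi+O(z+\delta^2).\tag{S.1}$$
It remains to bound $\xi$.

**1.** For $\mu\in\mathcal M_{\rm ci}$, we have $\xi=\mathbb E_\mu\int_{S(w)}^{S(v)}P(u)^2\,du\ge0$.

**2.** Split this integral at $\varepsilon=\delta^{1/4}$. Take $\delta_0$ small enough that $1/2\le P^2\le1$ on $[0,\varepsilon]$. The part with $u\le\varepsilon$ is at most
$$\varepsilon\,\mathbb P_\mu\{S(w)\le\varepsilon\}\le2\varepsilon\langle P^2\rangle_w^\mu\le C\varepsilon e.$$
The part with $u>\varepsilon$ is at most $\Phi_\mu(uP^2)/\varepsilon$. The polynomial $uP^2$ vanishes at $0$ and has degree $2k+1\le N-1$. Lemma A.1.2 therefore gives $\Phi_\mu(uP^2)\le C(z+\delta^3)$. Add the two parts and use (S.1).

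**3.** If $\mu\in\mathcal M_{\rm ind}$, then $S=S_1+\Delta$ is nonrandom, and $0\le\xi\le C(\delta+e)^3$.

Let $\mu\in\mathcal M_{\rm aff}$, and write $P=(1-u)-\lambda u$ with $\lambda=F_1(w)/S_1(w)$. For $j=0,1,2$, let $b_j(r)$ be the density of $V_1$ at $r$ on the event that a specified $j$ of $V_2,V_3$ are at least $r$ and the rest are below $r$. By exchangeability, $\Phi_\mu(u^j(1-u)^{2-j})=\int_v^wb_j$. Hence
$$\xi=\int_v^w(b_0-2\lambda b_1+\lambda^2b_2).$$

Apply (2) to rectangles in which $V_1$ is confined to $[r,r+t)$ or to $[0,r)$, and let $t\downarrow0$. For almost every $r$ this gives
$$b_1^2\le b_0b_2,\qquad b_0a_1\le a_0b_1,$$
with $a_j$ as in the preceding proof. The first inequality gives $\xi\ge0$.

By Lemma A.1.1 and $|\Delta|\le Ce$, we have $a_0/a_1=F_1/S_1+O(e)=\lambda+O(\delta)$ on $[v,w]$. The second inequality therefore gives
$$\xi\le\int_v^w(\lambda^2b_2-\lambda b_1)+C\delta\int_v^wb_1=-\lambda\Phi_\mu(uP)+C\delta\,\Phi_\mu(u(1-u)).$$
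Both polynomials on the right vanish at $0$, so Lemma A.1.2 gives $\xi\le C(z+\delta^2)$. Part 3 now follows from (S.1).

Finally, suppose that $\mu\in\mathcal M_{\rm ci}$ and that all its conditional densities are at most $B$. Then $S(v)-S(w)\le B\delta$, so
$$\xi\le C\delta\big(\langle P^2\rangle_w^\mu+\delta^2\big)\le C\delta^2.$$
The bound in part 3 then holds for every $k$, which justifies the last remark of Section 5. ∎
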